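\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ren}{\operatorname{D}}
\newcommand{\Dpot}{\Delta_{\operatorname{pot}}}
\newcommand{\Dosc}{\Delta_{\operatorname{pot},\operatorname{osc}}}
\newcommand{\Dgrad}{\Delta_{\operatorname{gradpot}}}
\newcommand{\Star}{S_{\operatorname{tar}}}
\newcommand{\lamG}{\lambda_{\mathrm{Gibbs}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{On the Stability of Spherical Hellinger-Kantorovich Flows:\\ A Short Proof by Moments}
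\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical Hellinger-Kantorovich (SHK) gradient flow of the KL divergence drives a density $\rho_t$ to a Gibbs target $\pi$ by diffusion and birth-death. Mustafi and Mukherjee proved a dimension-free bound on the log-likelihood ratio and the R\'enyi divergence between two such flows with different potentials. We give a short, self-contained proof of their theorem, with the same hypotheses and constants. One integration by parts shows that the product of the moments of $\rho_t/\pi$ of orders $pe^t$ and $-pe^t$ is nonincreasing for every $p\ge1$. The theorem follows on letting $p\to\infty$. The proof uses no maximum principle, no Dini derivatives and no estimates of normalizing constants, and it applies unchanged to domains with a reflecting boundary. We also recover the accompanying KL bound and the pure differential privacy guarantee.
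\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in statistics and machine learning call for samples from a Gibbs density $\pi\propto\exp(-V)$ whose normalizing constant is out of reach. One approach is to start from a convenient density $\rho_0$ and follow a gradient flow of $\rho\mapsto\KL(\rho\|\pi)$. In the spherical Hellinger-Kantorovich (SHK), or Wasserstein-Fisher-Rao, geometry \citep{kv}, this flow is the birth-death Langevin dynamics of \citet{lln}.

When $V$ is built from confidential data, as in the exponential mechanism of differential privacy (DP), one has to know how much the flow changes if $V$ is replaced by another potential $V'$. The main theorem of \citet[Theorem~1]{mm} answers this question. Writing $\osc f=\max f-\min f$, it says that the two flows satisfy
\begin{equation}\label{eq:intro}
\Big|\log\frac{\rho_t}{\rho_t'}\Big|\le\osc(V-V')+e^{-t}\Big(\osc\log\frac{\rho_0}{\pi}+\osc\log\frac{\rho_0}{\pi'}\Big)
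\end{equation}
at every point, and that the same bound holds for their R\'enyi divergences. The original proof derives a nonlinear equation for $\log(\rho_t/\pi)$ and follows the spatial maximum and minimum of its solution. These extrema need not be differentiable in time, and much of the work goes into handling them.

The purpose of this paper is to give a simpler proof. We replace the extrema by a differentiable quantity and show that, for every $p\ge1$,
\begin{equation}\label{eq:key}
t\longmapsto\int\Big(\frac{\rho_t}{\pi}\Big)^{pe^t}d\pi\cdot\int\Big(\frac{\rho_t}{\pi}\Big)^{-pe^t}d\pi\qquad\text{is nonincreasing.}
\end{equation}
The flow has three terms, and each is disposed of at once. The growth of the exponent cancels the local birth-death term. The opposite signs of the two exponents cancel the nonlocal term. The diffusion decreases both factors. As $p\to\infty$, \eqref{eq:key} becomes the decay of $\osc\log(\rho_t/\pi)$ at rate $e^{-t}$, and \eqref{eq:intro} follows from the triangle inequality for $\osc$. The complete argument is in Section~\ref{proof:main}.

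\paragraph{Related works}
The closest work is \citet{mm}, and we know of no other proof of \eqref{eq:intro}. The decay of the oscillation is their Lemma~8. We keep their plan of comparing each flow with its own target, and their observation that a log-ratio of probability densities is bounded by its oscillation. Before them, \citet{lln} used the maximum principle to propagate a lower bound on $\rho_t/\pi$. Without diffusion, the flow has an explicit solution \citep[Eq.~(16)]{lsw}. In that case \citet{lms} obtain two-sided bounds on the density ratio, and \citet{dp} express R\'enyi divergences through a cumulant generating function. A different pairing of two functionals, the sum of the forward and reverse KL divergences, is used for birth-death flows by \citet{carrillo} and for SHK flows by \citet{cp}.

Our tools are classical. Differentiating a moment whose exponent moves with time is the device of \citet{gross} for hypercontractivity. There a log-Sobolev inequality absorbs the resulting entropy term, whereas here the birth-death term cancels it. The dissipation of moments under Langevin dynamics is standard \citep[see][]{vw}, as is the passage from $L^p$ to $L^\infty$ bounds for reaction-diffusion equations \citep{alikakos}. The oscillation of a log-ratio is Hilbert's projective metric \citep{birkhoff}, which appears in DP as the bounded range property \citep{dr}. Our contribution is the monotone quantity \eqref{eq:key} and the resulting proof.

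\section{Notation}\label{sec:notation}

The state space $\Theta$ is compact and has no boundary. We take this hypothesis of \citet{mm} to mean that $\Theta$ is a flat torus, as in their experiments, or any closed Riemannian manifold, with volume element $d\theta$. Measures are identified with their densities. For positive probability densities $\rho,\pi$ and $\alpha>1$,
\[
\KL(\rho\|\pi)=\int\log\frac{\rho}{\pi}\,d\rho,\qquad
\Ren_\alpha(\rho\|\pi)=\frac1{\alpha-1}\log\int\Big(\frac\rho\pi\Big)^{\alpha-1}d\rho .
\]
A prime always refers to the second flow and never to a derivative.

For continuous $f$ on $\Theta$, put $\osc f=\max f-\min f$. This is a seminorm that vanishes on constants, and $\osc f\le2\|f\|_\infty$. We use the convergence of $L^p$ norms to the supremum norm in the form
\begin{equation}\label{eq:laplace}
\lim_{p\to\infty}\frac1p\log\int e^{pf}\,d\pi=\max f .
\end{equation}
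Indeed, for each $a<\max f$ the integral lies between $\pi(f>a)\,e^{pa}$ and $e^{p\max f}$, and $\pi(f>a)>0$.

\section{Wasserstein and spherical Hellinger-Kantorovich (SHK) gradient flows}\label{sec:flows}

Let $V\in C^2(\Theta)$ and let $\pi\propto e^{-V}$ be its Gibbs probability density. In the Wasserstein geometry, the gradient flow of $\KL(\cdot\|\pi)$ is the Fokker-Planck equation $\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V)$ \citep{jko}. The SHK geometry adds a centered birth-death term:
\begin{equation}\label{eq:shk}
\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V)-(s_t-\bar s_t)\rho_t,
\qquad s_t\coloneqq\log\frac{\rho_t}{\pi},\quad \bar s_t\coloneqq\int s_t\,d\rho_t .
\end{equation}
Since $\nabla\rho_t+\rho_t\nabla V=\rho_t\nabla s_t$, we can write \eqref{eq:shk} as
\begin{equation}\label{eq:shk2}
\partial_t\rho_t+s_t\rho_t=\nabla\cdot(\rho_t\nabla s_t)+\bar s_t\rho_t .
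\end{equation}
By an \emph{SHK flow} we mean, as in \citet{mm}, a strictly positive classical solution of \eqref{eq:shk}, of class $C^{1,2}([0,T]\times\Theta)$ for every $T$, whose initial value is a probability density. For a solution given only on a bounded time interval, all results below hold on that interval.

\section{Main Perturbation Results}\label{sec:main}

Let $\rho_t$ and $\rho_t'$ be SHK flows for potentials $V,V'\in C^2(\Theta)$, with targets $\pi$ and $\pi'$. Define
\[
s_t'\coloneqq\log\frac{\rho_t'}{\pi'},\qquad R_0\coloneqq\osc s_0,\qquad R_0'\coloneqq\osc s_0' .
\]
The assumptions on the potentials are collected in Section~\ref{sec:assumptions} of the Appendix. The case $\rho_0=\rho_0'$ of the following statement contains all of Theorem~1 of \citet{mm}.

\begin{theorem}[Log-likelihood ratio and R\'enyi bounds]\label{thm:main}
Let $L(t)\coloneqq\osc(V-V')+e^{-t}(R_0+R_0')$. For all $t\ge0$, $\theta\in\Theta$ and $\alpha>1$,
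\[
\Big|\log\frac{\rho_t(\theta)}{\rho_t'(\theta)}\Big|\le\osc\log\frac{\rho_t}{\rho_t'}\le L(t)
\qquad\text{and}\qquad
\Ren_\alpha(\rho_t\|\rho_t')\le L(t).
\]
In particular, $L(t)$ may be replaced by
\begin{itemize}
\item $2\Dpot+e^{-t}(R_0+R_0')$ if $\|V-V'\|_\infty\le\Dpot$ (Assumption~\ref{ass:sup});
\item $\Dosc+e^{-t}(R_0+R_0')$ if $\osc(V-V')\le\Dosc$ (Assumption~\ref{ass:osc}).
\end{itemize}
\end{theorem}

Section~\ref{proof:main} of the Appendix contains the proof.

\begin{remark}[Comparison with the original proof]
The proof in \citet{mm} rests on eight lemmas and a proposition. The table shows what takes the place of each.
\begin{center}\upshape\small
\begin{tabular}{p{0.53\linewidth}p{0.37\linewidth}}
\toprule
Original proof & Present proof\\
\midrule
Evolution equations for $\rho_t/\pi$ and for its logarithm (Lemmas 4 and 5) & The flow is used directly, in the form \eqref{eq:shk2}\\[3pt]
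Dini derivatives of a moving maximum and minimum, by compactness (Lemma 6); second-order conditions at the extrema (Lemma 7); integration of a Dini inequality (Lemma 8) & One integration by parts and the limit \eqref{eq:laplace}\\[3pt]
Pointwise bounds for each flow (Proposition 2); two estimates of normalizing constants (Lemmas 9 and 10) & One triangle inequality for $\osc$ and one change of sign\\[3pt]
Conservation of mass, by citation (Lemma 1) & Proved in one line\\
\bottomrule
\end{tabular}
\end{center}
One could abbreviate Lemmas 6--8 by quoting the parabolic maximum principle, but this moves their content into the citation. The present proof needs no result from the theory of parabolic equations.
\end{remark}

\begin{remark}[Where the quantity comes from]
If the diffusion is switched off, then $s_t-e^{-t}s_0$ is constant in space, and the product in \eqref{eq:key} is exactly conserved. If birth-death is switched off, then $\int\varphi(\rho_t/\pi)\,d\pi$ is nonincreasing for every convex $\varphi$. So \eqref{eq:key} is an invariant of one half of the dynamics, built from Lyapunov functionals of the other half.
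\end{remark}

\begin{remark}[Reflecting boundaries]
The absence of a boundary is used only to integrate by parts. The same proof therefore works on the closure of a smooth bounded domain in $\R^d$, under the no-flux condition $(\nabla\rho_t+\rho_t\nabla V)\cdot n=0$ and its analogue for $\rho_t'$. An argument that follows the extrema would need an additional step for those on the boundary.
\end{remark}

\citet[Theorem~2]{mm} also bound $H(t)\coloneqq\KL(\rho_t\|\rho_t')$ under a log-Sobolev inequality. That result depends on the same chain of lemmas, so it too can be freed from the maximum principle.

\begin{theorem}[KL bound]\label{thm:kl}
Let $\rho_0=\rho_0'$ and let Assumptions~\ref{ass:grad} and~\ref{ass:lsi} hold. Suppose that $R_0,R_0'\le B$ and $\|\log(\pi/\pi')\|_\infty\le\Star$. For $0<c<1$, set
\begin{align*}
a_c(t)&\coloneqq2(1-c)\lamG\exp(-Be^{-t}),\\
b_c(t)&\coloneqq\frac{\Dgrad^2}{4c}+\frac{(R_0')^2}{16}e^{-2t}+\Big(\frac{\Star R_0}{2}+2R_0'\Big)e^{-t}.
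\end{align*}
Then, for all $t\ge0$,
\[
\frac{dH}{dt}\le-a_c(t)H(t)+b_c(t),\qquad
H(t)\le\int_0^t\exp\Big(-\int_r^ta_c(u)\,du\Big)b_c(r)\,dr .
\]
Consequently, with $\kappa\coloneqq2(1-c)e^{-B}\lamG$,
\[
H(t)\le\frac{\Dgrad^2}{4c}\,\phi_0(t)+B\Big(\frac{\Star}{2}+2\Big)\phi_1(t)+\frac{B^2}{16}\,\phi_2(t),
\]
where $\phi_j(t)=(e^{-jt}-e^{-\kappa t})/(\kappa-j)$ if $\kappa\ne j$, and $\phi_j(t)=te^{-jt}$ if $\kappa=j$. One may take $\Star=2\Dpot$ under Assumption~\ref{ass:sup}, and $\Star=\Dosc$ under Assumption~\ref{ass:osc}.
\end{theorem}

We prove this in Section~\ref{proof:kl}. Apart from the way the oscillations are bounded, that proof is the entropy computation of \citet{mm} in condensed form.

\section{Application to Differential Privacy}\label{sec:dp}

A pointwise bound on likelihood ratios is exactly what pure DP asks for.

\begin{definition}[Pure DP; see \citealp{dwork}]
A randomized mechanism $M$ is $\varepsilon$-DP if $\mathbb P(M(D)\in S)\le e^{\varepsilon}\,\mathbb P(M(D')\in S)$ for all neighboring datasets $D,D'$ and all measurable $S\subseteq\Theta$.
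\end{definition}

The exponential mechanism \citep{mt} assigns to a dataset $D$ a target $\pi_D\propto\exp(-V_D)$. Let $\rho_t^D$ be the SHK flow for $V_D$, started from a density $\rho_0$ that does not depend on $D$.

\begin{theorem}[Privacy of the SHK sampler]\label{thm:dp}
Suppose that $\osc\log(\rho_0/\pi_D)\le B$ for all $D$, and that $\osc(V_D-V_{D'})\le\Delta_*$ for all neighboring $D,D'$. Then releasing one sample from $\rho_t^D$ is $\varepsilon(t)$-DP, where
\[
\varepsilon(t)=\Delta_*+2Be^{-t}.
\]
Moreover, for neighboring $D,D'$ and all $\alpha>1$,
\[
\KL(\rho_t^D\|\rho_t^{D'})\le\frac{\varepsilon(t)^2}{8},\qquad
\Ren_\alpha(\rho_t^D\|\rho_t^{D'})\le\frac{\alpha\,\varepsilon(t)^2}{8}.
\]
\end{theorem}

The proof is in Section~\ref{proof:dp}.

\begin{remark}
With $\Delta_*=2\Dpot$ or $\Delta_*=\Dosc$, the first assertion is Theorem~3 of \citet{mm}. The quadratic bounds are available because Theorem~\ref{thm:main} controls the oscillation of the privacy loss as well as its size. The sampler thus has bounded range in the sense of \citet{dr}, and we apply the known conversion from bounded range to concentrated DP \citep{cr,rs}.
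\end{remark}

\section{Conclusion}

The pointwise stability of SHK flows follows from the monotonicity of a product of two moments, which is checked by a single differentiation. This proof gives the theorem of \citet{mm} with its original constants, and it covers reflecting boundaries at no extra cost. Like the original theorem, it concerns positive classical solutions in continuous time. It says nothing about their existence or about particle approximations.

\begin{thebibliography}{99}

\bibitem[Alikakos(1979)]{alikakos}
N.~D. Alikakos. $L^p$ bounds of solutions of reaction-diffusion equations. \emph{Comm. Partial Differential Equations}, 4:827--868, 1979.

\bibitem[Birkhoff(1957)]{birkhoff}
G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem[Carrillo et~al.(2024)]{carrillo}
J.~A. Carrillo, Y.~Chen, D.~Z. Huang, J.~Huang, and D.~Wei. Fisher-Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693, 2024.

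\bibitem[Cesar and Rogers(2021)]{cr}
M.~Cesar and R.~Rogers. Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics. In \emph{Algorithmic Learning Theory}, 2021.

\bibitem[Crucinio and Pathiraja(2026)]{cp}
F.~R. Crucinio and S.~Pathiraja. Preservation of log-concavity and convergence of Wasserstein-Fisher-Rao gradient flows. arXiv:2609.18118, 2026.

\bibitem[Domingo-Enrich and Pooladian(2023)]{dp}
C.~Domingo-Enrich and A.-A. Pooladian. An explicit expansion of the Kullback-Leibler divergence along its Fisher-Rao gradient flow. arXiv:2302.12229, 2023.

\bibitem[Durfee and Rogers(2019)]{dr}
D.~Durfee and R.~Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. arXiv:1905.04273, 2019.

\bibitem[Dwork and Roth(2014)]{dwork}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4), 2014.

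\bibitem[Gross(1975)]{gross}
L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Holley and Stroock(1987)]{hs}
R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46:1159--1194, 1987.

\bibitem[Jordan et~al.(1998)]{jko}
R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker-Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem[Kondratyev and Vorotnikov(2019)]{kv}
S.~Kondratyev and D.~Vorotnikov. Spherical Hellinger-Kantorovich gradient flows. \emph{SIAM J. Math. Anal.}, 51:2053--2084, 2019.

\bibitem[Liu et~al.(2022)]{lms}
L.~Liu, M.~B. Majka, and {\L}.~Szpruch. Polyak-{\L}ojasiewicz inequality on the space of measures and convergence of mean-field birth-death processes. arXiv:2206.02774, 2022.

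\bibitem[Lu et~al.(2019)]{lln}
Y.~Lu, J.~Lu, and J.~Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

\bibitem[Lu et~al.(2022)]{lsw}
Y.~Lu, D.~Slep\v{c}ev, and L.~Wang. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. arXiv:2211.00450, 2022.

\bibitem[McSherry and Talwar(2007)]{mt}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, pages 94--103, 2007.

\bibitem[Mustafi and Mukherjee(2026)]{mm}
A.~Mustafi and S.~Mukherjee. On the stability of spherical Hellinger-Kantorovich flows and their implications for differential privacy. arXiv:2605.23879, 2026.

\bibitem[Rogers and Steinke(2021)]{rs}
R.~Rogers and T.~Steinke. A better privacy analysis of the exponential mechanism. DifferentialPrivacy.org, 2021.

\bibitem[Vempala and Wibisono(2019)]{vw}
S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. In \emph{NeurIPS}, 2019.

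\end{thebibliography}

\appendix

\section{Technical appendix}

\subsection{Assumptions on the potentials}\label{sec:assumptions}

These are the assumptions of \citet{mm}. The last two are used only in Theorem~\ref{thm:kl}.

\begin{assumption}[Uniform perturbation]\label{ass:sup}
$\|V-V'\|_\infty\le\Dpot$.
\end{assumption}

\begin{assumption}[Oscillation of the perturbation]\label{ass:osc}
$\osc(V-V')\le\Dosc$.
\end{assumption}

\begin{assumption}[Perturbation of the gradient]\label{ass:grad}
$\|\nabla V-\nabla V'\|_\infty\le\Dgrad$.
\end{assumption}

\begin{assumption}[Log-Sobolev inequality]\label{ass:lsi}
Both $\pi$ and $\pi'$ satisfy $\mathrm{LSI}(\lamG)$ for some $\lamG>0$. Here $\mu$ satisfies $\mathrm{LSI}(\lambda)$ if
$\int f^2\log f^2\,d\mu\le\frac2\lambda\int\|\nabla f\|^2d\mu$ for all smooth (equivalently, all $C^1$) functions $f$ with $\int f^2d\mu=1$.
\end{assumption}

\subsection{Proofs of the theorems}

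\subsubsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
\emph{One flow.} For real $p$ with $|p|\ge1$, put $q=pe^t$ and
\[
N_p(t)\coloneqq\int e^{qs_t}\,d\pi .
\]
We have $dq/dt=q$, $\pi=e^{-s_t}\rho_t$ and $\rho_t\,\partial_ts_t=\partial_t\rho_t$. Hence, by \eqref{eq:shk2} and an integration by parts,
\begin{align*}
\frac{dN_p}{dt}
&=q\int e^{(q-1)s_t}\big(\partial_t\rho_t+s_t\rho_t\big)\,d\theta\\
&=-q(q-1)\int e^{qs_t}\|\nabla s_t\|^2\,d\pi+q\,\bar s_tN_p
\ \le\ pe^t\,\bar s_tN_p ,
\end{align*}
because $q(q-1)\ge0$ when $|q|\ge1$. So $\frac{d}{dt}\log N_p\le pe^t\bar s_t$. Adding the inequalities for $p$ and $-p$ shows that $\log N_p+\log N_{-p}$ is nonincreasing, which is \eqref{eq:key}. By \eqref{eq:laplace}, applied to $f=\pm e^ts_t$, this sum divided by $p$ tends to $e^t\osc s_t$ as $p\to\infty$. The same argument applies to the second flow, and therefore
\begin{equation}\label{eq:decay}
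\osc s_t\le e^{-t}R_0,\qquad \osc s_t'\le e^{-t}R_0' .
\end{equation}

\emph{Two flows.} Let $w_t\coloneqq\log(\rho_t/\rho_t')$. It differs from $(V'-V)+s_t-s_t'$ by a constant, so \eqref{eq:decay} gives $\osc w_t\le L(t)$.

Both flows have mass one: integrating \eqref{eq:shk} shows that $m=\int\rho_t\,d\theta-1$ solves $dm/dt=\bar s_t\,m$ with $m(0)=0$, and likewise for $\rho_t'$. Neither density can then exceed the other everywhere, so $\min w_t\le0\le\max w_t$. Thus $|w_t|\le\osc w_t\le L(t)$, and
\[
\Ren_\alpha(\rho_t\|\rho_t')=\frac1{\alpha-1}\log\int e^{(\alpha-1)w_t}\,d\rho_t\le\max w_t\le L(t).
\]
Finally, $\osc(V-V')$ is at most $2\Dpot$ under Assumption~\ref{ass:sup}, and at most $\Dosc$ under Assumption~\ref{ass:osc}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:kl}}\label{proof:kl}

We use the perturbation principle of \citet{hs}: if $\mu$ satisfies $\mathrm{LSI}(\lambda)$, $\psi$ is bounded and $e^{\psi}\mu$ is a probability measure, then $e^\psi\mu$ satisfies $\mathrm{LSI}(\lambda e^{-\osc\psi})$.

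\begin{proof}
We drop the index $t$. Put $g=\log(\pi/\pi')$, so that $w=s-s'+g$, and put $I=\E_\rho\|\nabla w\|^2$. Since mass is conserved,
\[
\frac{dH}{dt}=\int w\,\partial_t\rho\,d\theta-\int e^{w}\,\partial_t\rho'\,d\theta .
\]
Inserting \eqref{eq:shk2} for each flow and integrating by parts gives
\[
\frac{dH}{dt}=\big(-I+\E_\rho[\nabla w\cdot\nabla g]\big)-\Cov_\rho(w,s)+\big(\E_\rho s'-\E_{\rho'}s'\big).
\]
We bound the three terms in turn.

Since $\nabla g=\nabla V'-\nabla V$, Young's inequality bounds the first term by $-(1-c)I+\Dgrad^2/(4c)$. By \eqref{eq:decay} and the perturbation principle, $\rho'=e^{s'}\pi'$ satisfies $\mathrm{LSI}(\lamG\exp(-Be^{-t}))$. Taking $f=e^{w/2}$ gives $(1-c)I\ge a_c(t)H$.

For the second term, the Cauchy-Schwarz inequality, the bound $\Var f\le(\osc f)^2/4$ and \eqref{eq:decay} give
\begin{align*}
-\Cov_\rho(w,s)&=-\Var_\rho\big(s-\tfrac12s'\big)+\tfrac14\Var_\rho(s')-\Cov_\rho(g,s)\\
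&\le\frac{(R_0')^2}{16}e^{-2t}+\frac{\Star R_0}{2}e^{-t}.
\end{align*}

The third term is at most $\osc s'\le R_0'e^{-t}\le 2R_0'e^{-t}$. This proves the differential inequality.

Multiplying by $\exp\big(\int_0^ta_c\big)$ and integrating from $H(0)=0$ gives the integral bound. The explicit bound follows from $a_c\ge\kappa$, $R_0,R_0'\le B$ and $\phi_j(t)=\int_0^te^{-\kappa(t-r)}e^{-jr}\,dr$. Lastly, $\min g\le0\le\max g$, so $\|g\|_\infty\le\osc g=\osc(V-V')$. This justifies the two choices of $\Star$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:dp}}\label{proof:dp}

We use the lemma of \citet{hoeffding}: if $X$ takes values in an interval of length $\ell$, then $\log\E e^{\lambda X}\le\lambda\E X+\lambda^2\ell^2/8$ for all real $\lambda$.

\begin{proof}
Let $\rho=\rho_t^D$, $\rho'=\rho_t^{D'}$ and $w=\log(\rho/\rho')$. Theorem~\ref{thm:main} gives $|w|\le\osc w\le\varepsilon(t)$. Integrating $\rho\le e^{\varepsilon(t)}\rho'$ over a measurable set proves pure DP.

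Now apply Hoeffding's lemma to $w$ under $\rho$. Since $\E_\rho e^{-w}=1$, the choice $\lambda=-1$ gives $\KL(\rho\|\rho')=\E_\rho w\le\varepsilon(t)^2/8$. The choice $\lambda=\alpha-1$ then gives
\[
\Ren_\alpha(\rho\|\rho')\le\E_\rho w+\frac{(\alpha-1)\,\varepsilon(t)^2}{8}\le\frac{\alpha\,\varepsilon(t)^2}{8}.\qedhere
\]
\end{proof}

\end{document}
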